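# Non-convex Optimization with Submodular Costs of Non-zeros: An Optimal Residual Factor without the Superadditivity Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a loss under a budget $c$ on a monotone cost of the support. For a $k^*$-sparse target of cost at most $c^*$, Sakaue (2019) analyzed iterative hard thresholding with a budget of order $(\kappa^2+\log(1/\epsilon))\,c^*/(\theta\beta_{k^*})$. Here $\kappa$ is the restricted condition number, and $1/(\theta\beta_{k^*})$ can equal $k^*$ even for submodular costs.

We give a deterministic first-order method that, for submodular costs, works with every budget $c>c^*$. For $\delta\in(0,1/2]$, it assumes restricted strong convexity and smoothness, with known constants, at sparsity $O(\kappa k^*/\delta)$. After $O((\kappa/\delta)\log(1/\epsilon))$ gradient evaluations at sparse, possibly infeasible points, it returns a feasible vector with a bounded estimation error. Up to an additive tolerance, its residual loss is at most

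$$(1-\delta)^{-3}\Big(1+\frac{\kappa c^*}{c-c^*}\Big)$$

times that of the target. For every fixed $\kappa$ and $c/c^*$, any constant factor below $1+\kappa c^*/(c-c^*)$ requires exponentially many value queries to the cost. For general monotone costs, the upper bounds hold with $c^*/(\theta\beta_{k^*})$ in place of $c^*$.

## 1 INTRODUCTION

Let $l:\mathbb R^d\to\mathbb R$ be a differentiable loss and $G:2^{[d]}\to\mathbb R_{\ge0}$ a monotone cost with $G(\emptyset)=0$. This paper concerns the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ l(x)\qquad\text{subject to}\quad G(\operatorname{supp}(x))\le c. \tag{1}$$

Submodular costs are of particular interest because they describe features that share their expenses, such as many measurements obtained from one test.

Sakaue (2019) solved (1) approximately by iterative hard thresholding (IHT) with a cost-benefit greedy (CBG) projection. Consider a target $x^*$ that minimizes $l$ on its support, has $k^*$ non-zeros, and costs at most $c^*$. Let $\kappa=\nu/\mu$ be the ratio of the restricted smoothness (RSM) and restricted strong convexity (RSC) constants. Theorem 2 of that paper assumes $c^*\ge\rho$ and

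$$c\ \ge\ \Big(4\kappa^2+2\log\frac{\omega}{2\epsilon}\Big)\frac{c^*}{\theta\beta_{k^*}}+2\rho. \tag{2}$$

Here $\theta$ is the restricted inverse curvature of $G$, $\beta_{k^*}$ is its superadditivity ratio, $\rho$ is its largest marginal cost, and $\omega$ bounds the norms of the vectors being projected. The conclusion is that, after $O(\kappa\log(1/\epsilon))$ iterations,

$$\|x_T-x^*\|_2\le 3\epsilon+\frac{2+1/\kappa}{\mu}\max_{G(S)\le c}\|\nabla l(x^*)_S\|_2. \tag{3}$$

Condition (2) is most demanding when features share much of their cost. If one test provides all $k^*$ features of the target, then $\beta_{k^*}\le 1/k^*$. Section 4 shows that IHT with CBG projection does need a budget of order $k^*c^*$ on some such instances.

### 1.1 Our Contributions

We propose a thresholding method that learns linear constraints from the supports it rejects. Its budget requirement is $c>c^\circ$, where $c^\circ$ bounds a quantity we call the *chain cost* of the target. One may take

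$$c^\circ=c^*\ \text{ if $G$ is submodular},\qquad c^\circ=\frac{c^*}{\theta\beta_{k^*}}\ \text{ in general}.$$

Suppose that RSC and RSM hold at sparsity $(3+96\kappa/\delta)k^*$, and that $\mu,\nu,k^*,c^\circ$ are given. We prove the following.

- **Estimation with a smaller budget (Theorem 1, Corollary 1).** For $c\ge2c^\circ$ and constant $\delta$, a bound of the form (3) holds after $O(\kappa\log(1/\epsilon))$ gradient evaluations. Its noise term is the norm of the $k^*$ largest entries of $\nabla l(x^*)$, or a weighted version of that norm. Thus $\kappa^2$ and the logarithm disappear from (2). For submodular costs, $\beta_{k^*}$ disappears as well.
- **A bound on the loss (Theorem 1).** If $l\ge0$, then for every $c>c^\circ$ the feasible output $\hat x$ satisfies
$$l(\hat x)\le(1-\delta)^{-3}\Big(1+\frac{\kappa c^\circ}{c-c^\circ}\Big)\big(l(x^*)+\epsilon\big).$$
- **Optimality (Theorem 2).** For submodular costs given by a value oracle, the factor $1+\kappa c^*/(c-c^*)$ is the best possible with subexponentially many queries. This holds for every fixed $\kappa\ge1$ and $c>c^*$, even for an explicit quadratic loss.

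The comparison with (2) and (3) has some limits. Our budget constrains the output, while the points where $l$ is queried are sparse but may exceed it. Our absolute constants are larger, and an iteration solves small convex programs instead of running one greedy pass. Finally, Sakaue's RSC/RSM level is determined by the iterates of IHT and ours is fixed in advance, so neither assumption formally contains the other.

### 1.2 Related Work

**Cardinality constraints.** Jain, Tewari and Kar (2014) analyzed IHT at sparsity $O(\kappa^2k^*)$. Axiotis and Sviridenko (2021, 2022) reached loss $l(x^*)+\epsilon$ at sparsity $O(\kappa k^*)$. Lin, Mirrokni and Woodruff (2026) showed that this exponent of $\kappa$ is optimal under a small-set expansion hypothesis. We do not improve these results. Theorem 2 shows that loss $l(x^*)+\epsilon$ is out of reach for general submodular costs at any fixed ratio $c/c^*$.

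**Structured supports.** Approximate projections were used by Hegde, Indyk and Schmidt (2015), and by Jain, Rao and Dhillon (2016) for overlapping groups. The work closest to ours is Sakaue (2019). El Halabi and Jegelka (2020) treated the penalized form of (1), with a guarantee that depends on a weak supermodularity parameter of the loss.

**Submodular budgets.** The *decrease* $l(0)-l(x)$ admits no constant bicriteria approximation with polynomially many value queries (Svitkina and Fleischer, 2011; Iyer and Bilmes, 2013). This is why we measure the *residual*. For $\kappa=1$, our factor $c/(c-c^*)$ is the bicriteria trade-off of Hayrapetyan et al. (2005), whose submodular version was noted by Svitkina and Fleischer. Applying that trade-off to the unconstrained minimizer gives the factor $\kappa c/(c-c^*)$. This requires global strong convexity and smoothness, and the factor always exceeds $\kappa$. Our factor tends to one as the budget grows.

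**Techniques.** The method combines several known ideas:

- the perspective relaxation (Frangioni and Gentile, 2006; see Obozinski and Bach, 2012, for set-function penalties);
- the marginal vectors of Edmonds (1970), which El Halabi and Jegelka (2020) applied to non-submodular functions;
- adding a cut whenever rounding fails (Carr et al., 2000);
- averaging tangent planes, as in the dual gradient method of Nesterov (2013);
- a decreasing penalty that keeps iterates sparse, as in Xiao and Zhang (2013).

Our hard costs follow the hidden-set construction of Svitkina and Fleischer (2011) and Goemans et al. (2009).

## 2 NOTATION AND DEFINITIONS

We write $\|\cdot\|$ for the Euclidean norm. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. For a vector $w$, we put $w(S):=\sum_{j\in S}w_j$.

A *target* is any $x^*$ with $\nabla l(x^*)_{S^*}=0$, where $S^*:=\operatorname{supp}(x^*)$. Every minimizer of $l$ under a budget on $G$ has this property. We write $u^*$ for the indicator vector of $S^*$, and we let $|S^*|\le k^*$ and $G(S^*)\le c^*$, with $k^*\ge1$ and $c^*>0$.

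**Costs.** Let $G(j\mid S):=G(S\cup\{j\})-G(S)$ and $\rho:=\max_{j,S}G(j\mid S)$. Whenever we use the parameters $\theta$ and $\beta_{k^*}$, we assume that they lie in $(0,1]$. They satisfy

$$\theta\,G(j\mid S)\le G(\{j\})\ \ \text{for all } j,S,\qquad \beta_{k^*}\sum_{j\in S}G(\{j\})\le G(S)\ \ \text{for } |S|\le k^*.$$

For $S\subseteq[d]$, define the marginal vector $a^S$ by $a^S_j:=G(j\mid S\cap[j-1])$ for $j\in S$ and $a^S_j:=0$ otherwise. Its entries are non-negative and sum to $G(S)$. The *chain cost* of $S^*$ is

$$G^\circ(S^*):=\max_{S\subseteq[d]}a^S(S^*).$$

The second part of the next lemma is the marginal-vector bound of Edmonds (1970), in the form given by El Halabi and Jegelka (2020).

**Lemma 1.** *We have $G^\circ(S^*)\le c^*/(\theta\beta_{k^*})$. If $G(j\mid A)\ge\alpha\,G(j\mid B)$ for some $\alpha>0$ and all $A\subseteq B$, $j\notin B$, then $G^\circ(S^*)\le c^*/\alpha$. In particular, $G^\circ(S^*)\le c^*$ for submodular $G$.*

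*Proof.* Every $S$ satisfies $a^S(S^*)\le\theta^{-1}\sum_{j\in S^*}G(\{j\})\le c^*/(\theta\beta_{k^*})$. Under the second hypothesis,

$$\alpha\,a^S(S^*)\le\sum_{j\in S\cap S^*}G(j\mid S\cap S^*\cap[j-1])=G(S\cap S^*)\le c^*.\qquad\square$$

**Weights.** We measure sparsity with any known $w\in(0,1]^d$ such that $w(S^*)\le1$. The uniform choice $w_j=1/k^*$ is always available. Put $w_{\min}:=\min_jw_j$ and

$$U_0:=\{u\in[0,1]^d:\langle w,u\rangle\le1\},\qquad \|g\|_w^2:=\max_{u\in U_0}\sum_ju_jg_j^2 .$$

For uniform weights, $\|g\|_w$ is the norm of the $k^*$ entries of $g$ that are largest in magnitude.

**Loss.** Fix $0<\mu\le\nu$ and $\delta\in(0,1/2]$. Set $\kappa:=\nu/\mu$ and $W:=1+48\kappa/\delta$. Our RSC/RSM assumption is that

$$\frac\mu2\|y-x\|^2\le l(y)-l(x)-\langle\nabla l(x),y-x\rangle\le\frac\nu2\|y-x\|^2 \tag{4}$$

whenever $w(\operatorname{supp}(x)\cup\operatorname{supp}(y))\le2W+1$. For uniform weights, this involves at most $(3+96\kappa/\delta)k^*$ coordinates at a time. We also define

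$$l_{\min}:=\min\{l(x):w(\operatorname{supp}(x))\le W+1\},\qquad N:=\|\nabla l(x^*)\|_w .$$

Applying (4) with $y=x-\nabla l(x)_A/\nu$ gives

$$\|\nabla l(x)_A\|^2\le2\nu\,(l(x)-l_{\min})\qquad\text{if } w(\operatorname{supp}(x)\cup A)\le W+1. \tag{5}$$

## 3 THRESHOLDING WITH MARGINAL-COST CUTS

Throughout this section, (4) holds, $\epsilon>0$, and we are given $c^\circ>0$ with $G^\circ(S^*)\le c^\circ<c$. The algorithm maintains a polytope $U$ of fractional supports. It selects $u\in U$ and thresholds it. If the resulting set is too expensive, the marginal vector of that set gives a constraint that separates $u$ from $u^*$.

The parameters are

$$\gamma:=\frac\delta\kappa,\qquad p:=\frac{c^\circ}{c},\qquad\tau:=p+\gamma(1-p),\qquad\lambda_t:=(1-\gamma)^t\,\frac{\|\nabla l(0)\|_w^2}{\mu},$$

$$T:=1+\Big\lceil\frac1\gamma\log\Big(1+\frac{3\lambda_0}\epsilon\Big)\Big\rceil,\qquad J:=\Big\lceil\frac{20}{w_{\min}(\tau-p)^2}\Big\rceil,\qquad\xi:=\frac1{T+J}.$$

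If $\lambda_0=0$, then $\nabla l(0)=0$, so $x^*=0$ by (4) and we return $0$. We therefore assume $\lambda_0>0$.

Define

$$q(v):=\frac{v}{1-\delta+\delta v},\qquad Q(x,u):=\frac\mu2\sum_j\frac{x_j^2}{q(u_j)},\qquad R(u):=\frac12\sum_jw_j(u_j+u_j^2),$$

where $s^2/0$ means $0$ if $s=0$ and $+\infty$ otherwise. On $[0,1]$, the function $q$ is increasing and concave, with $q(1)=1$, $q'\le2$ and $q(v)\le v/(1-\delta)\le2v$. On $U_0$, we have $0\le R\le1$.

With $f(x):=l(x)-\frac\mu2\|x\|^2$, the relaxed objective is $P:=f+Q$. If $\operatorname{supp}(x)\subseteq\operatorname{supp}(u)$, then

$$P(x,u)=l(x)+\frac{(1-\delta)\mu}{2}\sum_{j\in\operatorname{supp}(u)}\frac{1-u_j}{u_j}\,x_j^2. \tag{6}$$

Finally, let $S(u):=\{j:u_j>\tau\}$. Given the vector $z_t$ of iteration $t$, define the convex function

$$\varphi_t(u):=\lambda_tR(u)-\frac\mu2\sum_jq(u_j)z_{t,j}^2 .$$

---

**Algorithm 1** Thresholding with marginal-cost cuts

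1. $U\leftarrow U_0$, $\ z_0\leftarrow-\nabla l(0)/\mu$, $\ \mathcal C\leftarrow\{(0,0)\}$
2. **for** $t=0,\dots,T-1$ **do**
3. &emsp; $A_t\leftarrow\{j:2\mu z_{t,j}^2>\lambda_tw_j\}$
4. &emsp; **if** $w(A_t)>W$ **then** go to Step 12
5. &emsp; **repeat** at most $J$ times
6. &emsp;&emsp; Find $u\in U$ with $\operatorname{supp}(u)\subseteq A_t$ and $\langle\nabla\varphi_t(u),u'-u\rangle\ge-\xi\lambda_t$ for all $u'\in U$
7. &emsp;&emsp; $x_j\leftarrow q(u_j)z_{t,j}$ for all $j$, and $S\leftarrow S(u)$
8. &emsp;&emsp; **if** $G(S)\le c$ **then** set $(x_t,u_t)\leftarrow(x,u)$, add this pair to $\mathcal C$, and go to Step 11
9. &emsp;&emsp; $U\leftarrow\{u'\in U:\langle a^S,u'\rangle\le p\,G(S)\}$
10. &emsp; Go to Step 12 &emsp; ▷ all $J$ trials were rejected
11. &emsp; $z_{t+1}\leftarrow(1-\gamma)z_t+\gamma\,(x_t-\nabla l(x_t)/\mu)$
12. Choose $(x,u)\in\mathcal C$ with the smallest $P(x,u)$ and **return** $\hat x:=x_{S(u)}$

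---

We call each pair $(x,u)$ computed in Steps 6–7 a *trial*. An iteration is *completed* if it accepts a trial in Step 8. The vector $u^*$ always remains in $U$, because every rejected set $S$ satisfies $\langle a^S,u^*\rangle\le c^\circ=pc<p\,G(S)$.

**Implementing Step 6.** All cuts have non-negative coefficients, so setting coordinates to zero preserves membership in $U$. If $j\notin A_t$ and $u_j=0$, then $\partial_j\varphi_t(u)\ge\lambda_tw_j/2-\mu z_{t,j}^2\ge0$. It therefore suffices to satisfy the condition of Step 6 for $u'$ supported on $A_t$.

This leaves a separable convex program in $n:=|A_t|\le W/w_{\min}$ variables; if $n=0$, take $u=0$. Its feasible region is an explicit polytope containing $[0,\min\{p,1/W\}]^n$. Since $|q''|\le4$, its objective is $\Lambda$-smooth with $\Lambda:=\lambda_t+2\mu\|z_t\|_\infty^2$.

If some $u'$ violates the condition, moving a fraction $\xi\lambda_t/(\Lambda n)$ of the way toward $u'$ decreases $\varphi_t$ by more than $(\xi\lambda_t)^2/(2\Lambda n)$. Hence any feasible point within this amount of the minimum is valid. The ellipsoid method finds one in time polynomial in the size of the program and the logarithms of its numerical parameters. It makes no queries to $l$ or $G$.

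**A lower model.** For the analysis, define the affine functions

$$L_0(x):=f(0)+\langle\nabla f(0),x\rangle,\qquad L_{t+1}(x):=(1-\gamma)L_t(x)+\gamma\big(f(x_t)+\langle\nabla f(x_t),x-x_t\rangle\big).$$

Steps 1 and 11 give $\nabla L_t=-\mu z_t$. Each $L_t$ is an average of tangent planes of $f$ at points whose supports have weight at most $W$. Thus (4) implies

$$L_t(y)\le f(y)\qquad\text{if } w(\operatorname{supp}(y))\le W+1. \tag{7}$$

Let

$$M_t(x,u):=L_t(x)+Q(x,u)+\lambda_tR(u),\qquad D_t:=f(x^*)-L_t(x^*)\ge0 .$$

Since $Q(x^*,u^*)=\frac\mu2\|x^*\|^2$, we have

$$M_t(x^*,u^*)\le l(x^*)-D_t+\lambda_t. \tag{8}$$

For a completed iteration, put $m_t:=M_t(x_t,u_t)$. Let $\hat P$ be the value of $P$ selected in Step 12, and let $\Delta:=\hat P-l(x^*)$. Note that $\hat P\le P(0,0)=l(0)$.

The first lemma shows that $M_t$ grows quadratically around a trial.

**Lemma 2.** *Let $(x,u)$ be a trial of iteration $t$, computed with the polytope $U$. For all $x'\in\mathbb R^d$ and $u'\in U$,*

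$$M_t(x',u')\ge M_t(x,u)+\frac{\delta\mu}2\|x'-x\|^2+\frac{\lambda_t}2\sum_jw_j(u_j'-u_j)^2-\xi\lambda_t .$$

*Proof.* Up to a constant, coordinate $j$ contributes to $L_t+Q$ the function

$$h(s,v):=\frac\mu2\Big(\delta s^2+(1-\delta)\frac{s^2}v\Big)-\mu z_{t,j}s .$$

Put $y:=z_{t,j}/(1-\delta+\delta u_j)$. Then

$$x_j=u_jy,\qquad z_{t,j}=(1-\delta)y+\delta x_j,\qquad(1-\delta)y^2=q'(u_j)z_{t,j}^2 .$$

For all $v\ge0$ we have $s^2/v\ge2sy-vy^2$, with equality at $(s,v)=(x_j,u_j)$. Substituting this into $h$ yields

$$h(s,v)-h(x_j,u_j)\ge\frac{\delta\mu}2(s-x_j)^2-\frac\mu2q'(u_j)z_{t,j}^2\,(v-u_j).$$

Sum over $j$ with $(s,v)=(x'_j,u'_j)$, and add $\lambda_t$ times the identity

$$R(u')-R(u)=\langle\nabla R(u),u'-u\rangle+\frac12\sum_jw_j(u_j'-u_j)^2 .$$

The terms linear in $u'-u$ add up to $\langle\nabla\varphi_t(u),u'-u\rangle$, which is at least $-\xi\lambda_t$ by Step 6. $\square$

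The growth in $x$ gives linear convergence.

**Lemma 3.** *Every trial $(x,u)$ of an iteration $t\ge1$ satisfies*

$$M_t(x,u)\ge(1-\gamma)(m_{t-1}-\xi\lambda_{t-1})+\gamma P(x,u). \tag{9}$$

*Every completed iteration $t$ satisfies*

$$m_t\ge\hat P-(1+t\xi)\lambda_t, \tag{10}$$

$$\Delta+D_t+\frac{\delta\mu}2\|x_t-x^*\|^2\le3\lambda_t. \tag{11}$$

*Proof.* From $\gamma\nu=\delta\mu$ and $\delta\le1$, we get

$$\gamma(\nu-\mu)\le(1-\gamma)\delta\mu. \tag{12}$$

The polytope only shrinks, so Lemma 2 for $(x_{t-1},u_{t-1})$ applies to $(x,u)$. Therefore

$$
\begin{aligned}
M_t(x,u)&\ge(1-\gamma)M_{t-1}(x,u)+\gamma\Big(P(x,u)-\frac{\nu-\mu}2\|x-x_{t-1}\|^2\Big)&&\because\ (4)\\
&\ge(1-\gamma)(m_{t-1}-\xi\lambda_{t-1})+\gamma P(x,u).&&\because\ \text{Lemma 2 and (12)}
\end{aligned}
$$

This proves (9).

For $u\in U_0$, minimizing over $x$ coordinate by coordinate and using $q(v)\le2v$ gives

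$$L_0(x)+Q(x,u)\ge l(0)-\frac\mu2\sum_jq(u_j)z_{0,j}^2\ge l(0)-\lambda_0\ge\hat P-\lambda_0. \tag{13}$$

This proves (10) for $t=0$. The induction step follows from (9), since $P(x_t,u_t)\ge\hat P$ and $\lambda_t=(1-\gamma)\lambda_{t-1}$.

Finally, (8), Lemma 2 and (10) give

$$l(x^*)-D_t+\lambda_t\ge M_t(x^*,u^*)\ge\hat P-\big(1+(t+1)\xi\big)\lambda_t+\frac{\delta\mu}2\|x_t-x^*\|^2 .$$

As $(t+1)\xi\le1$, this implies (11). $\square$

We next show that an early exit occurs only after a good pair has been stored.

**Lemma 4.** *However the algorithm reaches Step 12,*

$$\Delta\le\epsilon+\frac1{1-\delta}\min\Big\{\delta\,(l(x^*)-l_{\min}),\ \frac{24N^2}\mu\Big\}.$$

*Proof.* We may assume $\Delta>0$. There are three cases.

*Case 1: all $T$ iterations are completed.* By (11) and the choice of $T$, we have $\Delta\le3\lambda_{T-1}\le\epsilon$.

*Case 2: iteration $t$ exits at Step 10.* We show that this contradicts $\Delta>0$.

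First, every trial $(x,u)$ of this iteration satisfies

$$\hat P-5\lambda_t\le M_t(x,u)\le\hat P+2\lambda_t. \tag{14}$$

The upper bound follows from Lemma 2 with $(x',u')=(x^*,u^*)$, from (8), and from $l(x^*)<\hat P$. For $t=0$, the lower bound follows from (13). For $t\ge1$, (7) gives $P(x,u)\ge M_t(x,u)-\lambda_t$. Inserting this in (9), dividing by $1-\gamma$ and using (10), we obtain

$$M_t(x,u)\ge m_{t-1}-(\xi+\gamma)\lambda_{t-1}\ge\hat P-(1+t\xi+\gamma)\lambda_{t-1}\ge\hat P-5\lambda_t .$$

The last step uses $t\xi\le1$ and $\gamma\le1/2$.

Now let $(x,u)$ and $(x',u')$ be consecutive trials, and let $S=S(u)$. The new cut gives $\langle a^S,u'\rangle\le p\,G(S)$. The entries of $a^S$ are non-negative and sum to $G(S)>0$, so some $j\in S$ has $u_j'\le p$. This index also has $u_j>\tau$.

By Lemma 2, the value of $M_t$ thus increases between the two trials by at least $(b-\xi)\lambda_t$, where $b:=w_{\min}(\tau-p)^2/2\le1/2$. Over $J$ trials, it increases by at least

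$$(J-1)(b-\xi)\lambda_t\ge\Big(10-\frac12-1\Big)\lambda_t>7\lambda_t,$$

which contradicts (14).

*Case 3: iteration $t$ exits at Step 4.* We claim that

$$(1-\gamma)\Delta+D_t\le3\lambda_t. \tag{15}$$

For $t=0$, (13) at $(x^*,u^*)$ gives $\Delta+D_0\le\lambda_0$. For $t\ge1$,

$$
\begin{aligned}
D_t&\le(1-\gamma)D_{t-1}+\frac{\gamma(\nu-\mu)}2\|x_{t-1}-x^*\|^2&&\because\ (4)\\
&\le(1-\gamma)(3\lambda_{t-1}-\Delta).&&\because\ (11)\text{ and }(12)
\end{aligned}
$$

This proves (15).

Since $w(A_t\setminus S^*)>W-1$ and all weights are at most one, there is $B\subseteq A_t\setminus S^*$ with

$$48\kappa/\delta=W-1<w(B)\le W .$$

Let $v:=(\nabla l(x^*)+\mu z_t)_B$. As $x^*_B=0$, this is the restriction to $B$ of $\nabla(f-L_t)(x^*)$. By (7) and (4),

$$0\le(f-L_t)(x^*-v/\nu)\le D_t-\frac{\|v\|^2}{2\nu}.$$

With (15), this gives $\|v\|^2\le6\nu\lambda_t\le\mu\lambda_tw(B)/8$. On the other hand, $B\subseteq A_t$ implies $\|\mu(z_t)_B\|^2\ge\mu\lambda_tw(B)/2$. The triangle inequality therefore yields

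$$\|\nabla l(x^*)_B\|^2\ge\frac{\mu\lambda_tw(B)}8 .$$

Using (15) once more, together with $\gamma\le\delta$, we obtain

$$\Delta\le\frac{3\lambda_t}{1-\delta}\le\frac{24}{(1-\delta)\mu}\cdot\frac{\|\nabla l(x^*)_B\|^2}{w(B)}.$$

The last fraction is at most $N^2$, because the indicator vector of $B$ divided by $w(B)$ belongs to $U_0$. By (5) and $w(B)\ge48\kappa/\delta$, it is also at most $\delta\mu\,(l(x^*)-l_{\min})/24$. $\square$

It remains to bound the effect of the final thresholding.

**Lemma 5.** *With $\eta:=N/(\mu\sqrt{1-\delta})$, the output satisfies*

$$l(\hat x)-l_{\min}\le\frac1{(1-\delta)^2}\Big(1+\frac{\kappa p}{1-p}\Big)(\hat P-l_{\min}),\qquad\|\hat x-x^*\|\le\frac{\eta+\sqrt{\eta^2+2\Delta/\mu}}{(1-\delta)\sqrt{1-p}} .$$

*Proof.* Let $(x,u)$ be the pair chosen in Step 12. Put $\alpha_1:=l(x)-l_{\min}$ and $\alpha_2:=\hat P-l(x)$, both of which are non-negative. Thresholding removes only coordinates with $u_j\le\tau$, so (6) gives

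$$\frac\nu2\|\hat x-x\|^2\le\Gamma\alpha_2,\qquad\Gamma:=\frac{\kappa\tau}{(1-\delta)(1-\tau)} .$$

Hence

$$
\begin{aligned}
l(\hat x)-l_{\min}&\le\alpha_1+\sqrt{2\nu\alpha_1}\,\|\hat x-x\|+\frac\nu2\|\hat x-x\|^2&&\because\ (4)\text{ and }(5)\\
&\le\big(\sqrt{\alpha_1}+\sqrt{\Gamma\alpha_2}\big)^2\\
&\le(1+\Gamma)(\alpha_1+\alpha_2).&&\because\ \text{Cauchy–Schwarz}
\end{aligned}
$$

Since $1-\tau=(1-\gamma)(1-p)$, $\kappa\gamma=\delta$ and $\gamma\le\delta$,

$$1+\Gamma\le1+\frac{\kappa p/(1-p)+\delta}{(1-\delta)^2}\le\frac{1+\kappa p/(1-p)}{(1-\delta)^2}.$$

This proves the first inequality.

For the second, write $q_j:=q(u_j)$ and

$$E_j:=(x_j-x_j^*)^2+\frac{x_j^2}{q_j}-x_j^2\ \ge0,\qquad E:=\Big(\sum_jE_j\Big)^{1/2}.$$

For $j\notin S^*$, we have $E_j=x_j^2/q_j$. Since $\nabla l(x^*)$ vanishes on $S^*$ and $q_j\le u_j/(1-\delta)$, Cauchy–Schwarz gives

$$|\langle\nabla l(x^*),x-x^*\rangle|\le\Big(\sum_jq_j\,\nabla l(x^*)_j^2\Big)^{1/2}E\le\mu\eta E .$$

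The lower bound in (4) then implies $\Delta=P(x,u)-l(x^*)\ge\frac\mu2E^2-\mu\eta E$. Thus

$$E\le\eta+\sqrt{\eta^2+2\Delta/\mu}.$$

If $j\in S(u)$, then $(\hat x_j-x_j^*)^2\le E_j$. If $j\notin S(u)$, then $\hat x_j=0$, and minimizing $E_j$ over $x_j$ shows that $E_j\ge(1-q_j)(x_j^*)^2$. In this case,

$$1-q_j\ge1-q(\tau)\ge(1-\delta)(1-\tau)\ge(1-\delta)^2(1-p).$$

Summing over $j$ gives $(1-\delta)^2(1-p)\|\hat x-x^*\|^2\le E^2$. $\square$

These lemmas combine into our main result.

**Theorem 1.** *Let $G$ be monotone with $G(\emptyset)=0$, and let $w\in(0,1]^d$, $\delta\in(0,1/2]$, $\epsilon>0$ and $0<c^\circ<c$. Assume (4). Algorithm 1 returns $\hat x$ with $G(\operatorname{supp}(\hat x))\le c$. For every target $x^*$ with $w(S^*)\le1$ and $G^\circ(S^*)\le c^\circ$,*

$$l(\hat x)-l_{\min}\le\frac1{(1-\delta)^3}\Big(1+\frac{\kappa c^\circ}{c-c^\circ}\Big)\big(l(x^*)-l_{\min}+\epsilon\big), \tag{16}$$

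$$\|\hat x-x^*\|\le\frac1{(1-\delta)^{3/2}}\sqrt{\frac c{c-c^\circ}}\,\Big(\frac{8\|\nabla l(x^*)\|_w}\mu+\sqrt{\frac{2\epsilon}\mu}\Big). \tag{17}$$

*The algorithm evaluates $l$ and $\nabla l$ at no more than*

$$T+1=O\Big(\frac\kappa\delta\log\Big(2+\frac{\|\nabla l(0)\|_w^2}{\mu\epsilon}\Big)\Big)$$

*points, each with support weight at most $W$. It performs Step 6 at most $TJ$ times and evaluates $G$ at most $TJW/w_{\min}$ times.*

*Proof.* Every stored pair satisfies $G(S(u))\le c$, so $\hat x$ is feasible by monotonicity.

Lemma 4 gives $\hat P-l_{\min}\le(l(x^*)-l_{\min})/(1-\delta)+\epsilon$. With Lemma 5, this proves (16).

Lemma 4 also gives $2\Delta/\mu\le48\eta^2+2\epsilon/\mu$. Hence $\eta+\sqrt{\eta^2+2\Delta/\mu}\le8\eta+\sqrt{2\epsilon/\mu}$, and Lemma 5 proves (17).

The loss is queried only at $0$ and at the accepted points. There are at most $TJ$ trials. Each evaluates $G$ on the non-empty prefixes of a set with at most $W/w_{\min}$ elements. $\square$

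The factor in (16) is at least one, so $l_{\min}$ may be replaced on both sides by any smaller number. For a non-negative loss, one may use zero. With uniform weights, the number of cost evaluations is polynomial in $k^*$, $\kappa$, $1/\delta$, $c/(c-c^\circ)$ and $\log(2+\lambda_0/\epsilon)$, with no explicit dependence on $d$.

## 4 COMPARISON WITH CBG PROJECTION

To compare (17) with (3), we adapt the weights to the cost. Let $\bar c:=c^*/(\theta\beta_{k^*})$, assume $\rho\le c^*$ as in Sakaue (2019), and set

$$w_j:=\frac1{2k^*}+\frac{\min\{G(\{j\})/\theta,\ \rho\}}{2\bar c}. \tag{18}$$

Since $w_{\min}\ge1/(2k^*)$, assumption (4) for constant $\delta$ still involves only $O(\kappa k^*)$ coordinates at a time.

**Corollary 1.** *Assume $\rho\le c^*$, and assume (4) for the weights (18) and $\delta=1/4$. Suppose that $c\ge2\bar c$, or that $G$ is submodular and $c\ge2c^*$. Then Algorithm 1, run with tolerance $\mu\epsilon^2/10$, returns a feasible $\hat x$ with*

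$$\|\hat x-x^*\|\le\epsilon+\frac{18}\mu\max_{G(S)\le4\bar c}\|\nabla l(x^*)_S\| .$$

*It uses $O\big(\kappa\log(2+\|\nabla l(0)\|/(\mu\epsilon))\big)$ gradient evaluations, all at points of cost $O(\kappa\bar c)$.*

*Proof.* We have $w_j\le1$ because $\rho\le c^*\le\bar c$. We have $w(S^*)\le1$ because $\sum_{j\in S^*}G(\{j\})/\theta\le\bar c$. Summing marginal costs gives $G(S)\le2\bar c\,w(S)$ for every $S$, so each query point costs at most $2\bar cW=O(\kappa\bar c)$.

The linear program defining $N^2$ has an optimal vertex with at most one fractional coordinate. Its support $S$ satisfies $w(S)\le2$, and hence $G(S)\le4\bar c$. It also satisfies $N\le\|\nabla l(x^*)_S\|$.

By Lemma 1, we may apply (17) with $c^\circ=\bar c$, or with $c^\circ=c^*$ in the submodular case. The prefactor in (17) is then at most $(4/3)^{3/2}\sqrt2<2.2$, which gives the claim. $\square$

When the logarithm in (2) is non-negative, every budget allowed by (2) exceeds $4\bar c$. The maximum in Corollary 1 is then no larger than the maximum in (3).

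The next example shows that the dependence on $\beta_{k^*}$ could not have been removed by a better analysis of CBG projection.

**Example.** Let $d=k^*+n$ with $n\ge2$, and let $S^*=[k^*]$. Define

$$G(S):=\min\{|S\cap S^*|,1\}+|S\setminus S^*|,\qquad l(x):=\tfrac12\|x-z\|^2,$$

where $z_j=1$ on $S^*$ and $z_j=2$ elsewhere. The cost is submodular. For $x^*=z_{S^*}$, we have $c^*=\theta=\rho=\kappa=1$ and $\beta_{k^*}=1/k^*$.

Take $c=n$. With its prescribed unit step, IHT projects $z$ in every iteration. CBG spends the whole budget outside $S^*$, where the cost-benefit ratio is $4$ rather than $1$. The resulting error is at least $\sqrt{k^*}$, although $\|\nabla l(x^*)\|=2\sqrt n$. A bound of the form (3) with any absolute constant thus forces $c=\Omega(k^*c^*)$. Corollary 1 applies to this instance already for $c=2$.

## 5 HARDNESS OF SUBMODULAR BUDGETS

We now show that the factor in (16) is optimal for submodular costs as $\delta\to0$. Fix $\kappa\ge1$ and $c>c^*>0$, and put $p:=c^*/c$. With $\mathbf 1$ denoting the all-ones vector, consider

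$$l(x):=\frac12\|x-\mathbf 1\|^2+\frac{\kappa-1}{2d}\langle\mathbf 1,x-\mathbf 1\rangle^2. \tag{19}$$

This loss is $1$-strongly convex and $\kappa$-smooth on all of $\mathbb R^d$, and its minimum is zero.

**Lemma 6.** *The minimum of (19) over vectors supported on $S$ equals $\frac d2\psi(|S|/d)$, where*

$$\psi(s):=\frac{\kappa(1-s)}{1+(\kappa-1)s}.$$

*Proof.* By strict convexity and symmetry, the minimizer takes a common value $y$ on $S$. With $s=|S|/d$, its loss is

$$\frac d2\Big(s\big(1+(\kappa-1)s\big)y^2-2\kappa sy+\kappa\Big).$$

This is minimized at $y=\kappa/(1+(\kappa-1)s)$, which gives the stated value. $\square$

For a positive integer $n<d$ and a set $H\subseteq[d]$, define

$$G_H(S):=\frac cn\min\Big\{|S\setminus H|+\min\{|S\cap H|,\,pn\},\ n+1\Big\}.$$

Sums and truncations of monotone submodular functions are monotone and submodular, so $G_H$ is too. We have $G_H(H)\le c^*$. In contrast, $G_\emptyset(S)\le c$ holds only if $|S|\le n$.

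**Lemma 7.** *Fix $r\in(0,p)$, and let $H$ be a uniformly random subset of $[d]$ of size $rd$, assumed to be an integer. For all sufficiently large $n$, all such $d>n$ and every fixed $S$,*

$$\Pr[G_H(S)\ne G_\emptyset(S)]\le e^{-(p-r)^2n}.$$

*Proof.* Fix $S'\subseteq S$ of size $\min\{|S|,n+1\}$. If $|S'\cap H|\le pn$, then

$$G_\emptyset(S)\ge G_H(S)\ge G_H(S')=\frac cn|S'|=G_\emptyset(S).$$

Enlarge $S'$ to a fixed set $S''$ of size $n+1$. Hoeffding's (1963) inequality for sampling without replacement gives, for $y>0$,

$$\Pr\big[|S''\cap H|\ge r(n+1)+y\big]\le e^{-2y^2/(n+1)} .$$

Take $y=pn-r(n+1)$. For large $n$, this is positive and satisfies $2y^2/(n+1)\ge(p-r)^2n$. $\square$

**Theorem 2.** *Fix $\kappa\ge1$, $c>c^*>0$ and*

$$1\le K<1+\frac{\kappa c^*}{c-c^*}.$$

*There is $\sigma>0$ such that the following holds for infinitely many $d$. Consider any randomized algorithm that knows the loss (19) and $c,c^*,k^*$, and makes at most $e^{\sigma d}$ value queries to the cost. There are a monotone submodular $G$ and a $k^*$-sparse target $x^*$ of cost at most $c^*$ for which*

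$$\Pr\big[G(\operatorname{supp}(\hat x))\le c\ \text{ and }\ l(\hat x)\le K\,l(x^*)\big]\le e^{-\sigma d}.$$

*Proof.* The function $\psi$ is continuous and decreasing, and

$$\frac{\psi(0)}{\psi(p)}=1+\frac{\kappa p}{1-p}=1+\frac{\kappa c^*}{c-c^*}>K .$$

We can therefore choose a rational $r\in(0,p)$ and an integer $m\ge2$ such that $rm$ is an integer and $\psi(1/m)>K\psi(r)$. For large $n$, set

$$d:=mn,\qquad k^*:=rd,\qquad\sigma:=\frac{(p-r)^2}{3m}.$$

Draw $H$ as in Lemma 7, and let $x^*$ minimize $l$ over vectors supported on $H$. This is a $k^*$-sparse target whose cost under $G_H$ is at most $c^*$.

Fix the random choices of the algorithm and run it on $G_\emptyset$. Its queries and the support of its output form at most $e^{\sigma d}+1$ sets, none of which depends on $H$. By Lemma 7, $G_H$ and $G_\emptyset$ agree on all these sets, except with probability at most

$$(e^{\sigma d}+1)e^{-3\sigma d}\le e^{-\sigma d}.$$

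When they agree, the run on $G_H$ has the same output. If that output is feasible, it has at most $n$ non-zeros, and Lemma 6 gives

$$l(\hat x)\ge\frac d2\psi(1/m)>K\,\frac d2\psi(r)=K\,l(x^*).$$

The success probability is thus at most $e^{-\sigma d}$ on average over $H$ and the random choices. It is therefore at most $e^{-\sigma d}$ for some fixed $H$. $\square$

Since $K\ge1$ and $l_{\min}\ge0$, the inequality $l(\hat x)>Kl(x^*)$ implies $l(\hat x)-l_{\min}>K(l(x^*)-l_{\min})$. Theorem 2 therefore also applies to the residuals in (16).

## 6 CONCLUSION

Under RSC and RSM at sparsity $O(\kappa k^*)$, twice the chain cost of the target is a sufficient output budget for an IHT-type estimation guarantee with $O(\kappa\log(1/\epsilon))$ gradients. For submodular costs, this budget is $2c^*$. For such costs in the value-oracle model, the threshold for the residual factor is exactly $1+\kappa c^*/(c-c^*)$. Approaching that factor requires our RSC/RSM level to grow like $1/\delta$, and we do not know whether this is necessary.

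## References

- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.
- R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.
- M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. *ICML*, 2020.
- A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 2006.
- M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
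- A. Hayrapetyan, D. Kempe, M. Pál, and Z. Svitkina. Unbalanced graph cuts. *ESA*, 2005.
- C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 2015.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. *NIPS*, 2013.
- P. Jain, N. Rao, and I. Dhillon. Structured sparse regression via greedy hard-thresholding. *NIPS*, 2016.
- P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.
- H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 2013.
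- G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
- S. Sakaue. Greedy and IHT algorithms for non-convex optimization with monotone costs of non-zeros. *AISTATS*, 2019.
- Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.
- L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 2013.
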